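# A blocking flow algorithm for acyclic networks without stacks, potentials or blocked nodes

Claude

*Autonomous unpublished manuscript*

*We give a short proof that a blocking flow in an acyclic network with $n$ nodes, $m$ arcs and nonnegative real capacities can be found in $O(n^2+m)$ time, which is $O(n^2)$ in the absence of parallel arcs.*

Dinitz [1] reduced the maximum flow problem to at most $n-1$ computations of a *blocking flow* in a layered network, with $O(n+m)$ additional work for each. Karzanov [2] introduced preflows to do one such computation in $O(n^2)$ time, and so obtained an $O(n^3)$ max-flow algorithm. The note [3] extends his method to all acyclic networks. The method stores the history of each node in a stack, and its analysis shows that undoing this history in reverse order never disturbs a node balanced earlier.

The simplest proofs of this bound known to us replace the stacks by other devices. Malhotra, Pramodh Kumar and Maheshwari [4] maintain a throughput *potential* for every node. They select a node of least potential and use its minimality to show that pushing from it to the sink and pulling to it from the source both succeed. Tarjan [5] divides the nodes into *blocked* and *unblocked* ones, which obey different rules. Excess moves forward through unblocked nodes and is returned through blocked ones, so the flow on an arc first rises and then falls.

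We show that none of these devices is needed. It suffices to run one greedy pass from the source, and then the same pass from the sink inside the capacity reserved by the first. What both passes have used is final flow, and the rest of the reservation is kept. The last node reached by this remainder is automatically a dead end, and we cut it off. Thus the passes treat all inner nodes alike, no minimum over the nodes is computed, and we never decide how much flow to return or along which arcs. The price is a second function on the arcs, the reservation. The proofs in [4, 5] are short too, so the gain lies in the devices removed more than in length. The time bound is unchanged.

The ingredients come from earlier work. The scheme "advance, augment, retreat" is that of Dinitz's path-by-path algorithm, as presented in [6], with a preflow in place of the path. The forward pass and the principle of the operation count are Karzanov's. So is the observation that sufficiently old flow is never withdrawn [2, Lemma 2]. The backward pass is the pulling of [4]. Cutting arcs into pieces resembles the splitting of atoms in [7], and other algorithms with alternating passes appear in [8, 9]. What is new, to our knowledge, is to pull from the sink inside a preflow and keep the remainder, which produces a dead end in every iteration.

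We use the following terminology. A *network* $N=(G,s,t,c)$ consists of a digraph $G=(V,A)$ with $n$ nodes and $m$ arcs, distinct nodes $s$ and $t$, and capacities $c:A\to\mathbb R_+$. Nodes other than $s$ and $t$ are *inner*. For $h:A\to\mathbb R_+$, the *excess* $\mathrm{ex}_h(v)$ is the sum of $h$ over the arcs entering $v$ minus its sum over the arcs leaving $v$. A *flow* is a function $f$ with $0\le f\le c$, with zero excess at the inner nodes, and with $\mathrm{ex}_f(t)\ge0$. It is *blocking* if every directed $s$–$t$ path has a *saturated* arc, that is, an arc $a$ with $f(a)=c(a)$. Additions, subtractions and comparisons of reals take unit time.

**Theorem.** *In an acyclic network, a blocking flow can be found in $O(n^2+m)$ time. In particular, $O(n^2)$ time suffices when there are no parallel arcs.*

**Proof.** Sort the nodes topologically, in $O(n+m)$ time. If $t$ precedes $s$, the zero flow is blocking. Otherwise drop the nodes before $s$ and after $t$, which lie on no $s$–$t$ path, and the arcs of capacity zero, which are always saturated. All dropped arcs get zero flow. We may now write the order as $s=v_1,\dots,v_n=t$.

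Picture an arc $a$ as a strip of width $c(a)$ that can be cut lengthwise into *pieces* of positive width. A piece is *white* (unused), *grey* (reserved) or *black* (final). Initially every arc is a single white piece. Let $g(a)$ and $f(a)$ be the current total widths of the grey and the black pieces of $a$, respectively.

To *paint an amount* $x\ge 0$ of a set of pieces, recolour them one at a time until the painted width equals $x$ or the set is exhausted. If the last piece is too wide, first cut it in two. The algorithm repeats the following three steps, of which the second is the mirror image of the first.

**Advancing.** Paint grey all white pieces leaving $s$. Then, for $v=v_2,\dots,v_{n-1}$, paint grey an amount $\mathrm{ex}_g(v)$ of the white pieces leaving $v$.

**Augmenting.** Paint black all grey pieces entering $t$. Then, for $v=v_{n-1},\dots,v_2$, paint black an amount $-\mathrm{ex}_f(v)$ of the grey pieces entering $v$.

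**Retreating.** If no grey piece remains, stop and output $f$. Otherwise let $z$ be the last node, in the topological order, that is entered by a grey piece. Erase all white and grey pieces entering $z$.

Note that once a pass has treated a node, it does not touch the pieces incident to that node again. The only invariant we need is:

(C) $\mathrm{ex}_f(v)=0$ and $\mathrm{ex}_g(v)\ge0$ for every inner node $v$.

**Lemma 1.** *Condition* (C) *holds after every step. Each node $z$ chosen in retreating is inner, and no white piece leaves it.*

**Proof.** Initially (C) holds. Assume it holds at the start of an iteration.

In advancing, $\mathrm{ex}_g(v)$ can only grow before the turn of an inner node $v$. In its turn it falls to zero, unless the white pieces run out first. So (C) is preserved, and

$(*)$ no white piece leaves an inner node $v$ with $\mathrm{ex}_g(v)>0$.

In augmenting, the amount requested at $v$ is the width of the pieces leaving $v$ that this pass has turned from grey to black. Since $\mathrm{ex}_g(v)\ge0$ held before the pass, at least that much grey width enters $v$. So the request is met in full, and equal widths turn from grey to black on the two sides of $v$. Hence the pass changes neither excess at $v$, and it preserves (C) and $(*)$.

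Now no grey piece enters $s$ or $t$, so $z$ is inner. A grey piece enters $z$, but none leaves it, as its head would come after $z$. Thus $\mathrm{ex}_g(z)>0$, and by $(*)$ no white piece leaves $z$. The erasure makes $\mathrm{ex}_g(z)$ zero, lowers no other excess, and leaves $f$ alone. So it preserves (C). ∎

**Lemma 2.** *The algorithm stops within $n-1$ iterations and outputs a blocking flow.*

**Proof.** Once $z$ has been chosen, only black pieces enter it, so it is never chosen again. There are $n-2$ inner nodes, which gives the first claim.

The output $f$ is a flow by (C). Let $Z$ consist of $s$ and all chosen nodes, so that $t\notin Z$. At the end there are no grey pieces, and no white piece leaves a node of $Z$. Pieces have been erased only from arcs with head in $Z$. Therefore every arc from $Z$ to $V-Z$ is black over its whole width, that is, saturated. Every $s$–$t$ path contains such an arc. ∎

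It remains to count the operations. For each node, store its two excesses and, for each colour, doubly linked lists of its entering and leaving pieces. Cutting, painting or erasing a piece then takes $O(1)$ time. The other work in an iteration, including the search for $z$, takes $O(n)$ time.

A pass makes at most one cut per node, and a cut adds one piece. So at most $m+2n^2$ pieces ever exist. Each is painted at most twice and erased at most once. The total time is therefore $O(n^2+m)$. ∎

## References

[1] E.A. Dinic, Algorithm for solution of a problem of maximum flow in a network with power estimation, *Soviet Math. Dokl.*, **11**, 1970, 1277–1280.

[2] A.V. Karzanov, Determining the maximal flow in a network by the method of preflows, *Soviet Math. Dokl.*, **15**, 1974, 434–437.

[3] *The preflow algorithm for the maximum flow problem*, expository note accompanying [2].

[4] V.M. Malhotra, M. Pramodh Kumar and S.N. Maheshwari, An $O(|V|^3)$ algorithm for finding maximum flows in networks, *Information Processing Letters*, **7**, 1978, 277–278.

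[5] R.E. Tarjan, A simple version of Karzanov's blocking flow algorithm, *Operations Research Letters*, **2**, 1984, 265–268.

[6] D.D. Sleator and R.E. Tarjan, A data structure for dynamic trees, *J. Computer and System Sciences*, **26**, 1983, 362–391.

[7] A.V. Goldberg and R.E. Tarjan, A parallel algorithm for finding a blocking flow in an acyclic network, *Information Processing Letters*, **31**, 1989, 265–271.

[8] G.R. Waissi, A new Karzanov-type $O(n^3)$ max-flow algorithm, *Mathematical and Computer Modelling*, **16**, 1992, 65–72.

[9] M.C. Fontaine, Tidal flow: a fast and teachable maximum flow algorithm, *Olympiads in Informatics*, **12**, 2018, 25–41.
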